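\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\eps}{\varepsilon}

\title{Lost in the Middle, Learned at the Start:\\
A Position Law for Multi-Hop Training in Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal transformers are born with a position bias. We ask what this bias costs in
training. For one token, the advantage of the start over the middle is logarithmic.
We show that for facts that must be \emph{combined} it is polynomial, with a degree
that grows with the number of facts.

Fix any analytic decoder with global softmax attention and bounded weights. The joint
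influence of $k$ tokens at positions $j_1<\dots<j_k<L$ is at most
$\pi=1/(j_2\cdots j_kL)$, up to logarithms. Standard decoders that are deep and wide
enough attain this order at random initialization. On every task that needs all $k$
facts, gradient flow from a small readout stays at chance for time $1/\E\pi$, again
up to logarithms. An explicit $k$-layer decoder trained on parity matches this bound
for \emph{every} distribution of positions, and then answers correctly at
\emph{all} positions. For a passage of $k\ge3$ facts its learning time has order $L$
at the start, $L^k$ in the middle, $L^{k-1}$ at the very end, and $L^2$ under uniform
placement. In this setting the fast way to teach the middle is to train on the start.
All statements keep $k$ and the architecture fixed as $L$ grows.
\end{abstract}

\section{Introduction}

Language models use the middle of a long prompt less reliably than its ends
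\cite{liu}. Chowdhury \cite{chowdhury} located this asymmetry in the untrained
network. He replaced attention by the Ces\`aro matrix $M_{ij}=1/i$ ($j\le i$) and
found that $H$ layers give relative position $x$ an influence density
$(\ln(1/x))^{H-1}/(H-1)!$, to which residual connections add an atom at the last
token. He argued that influence acts as a position-dependent learning rate. He left
open whether middle-context curricula, loss weighting or oversampling can make
trained attention close the gap.

The influence of a single token cannot settle this for questions that combine
several facts. If every one of $k$ facts is needed, the gradient receives its label
signal from their $k$-th order interaction. We determine the size of that interaction
in the nonlinear network. For a set of positions $S=\{j_1<\dots<j_k\}$, it is governed
by the weight of one Ces\`aro path:
\begin{equation}\label{eq:pi}
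\pi(S)=M_{L,j_k}M_{j_k,j_{k-1}}\cdots M_{j_2,j_1}=\frac1{L\,j_k\cdots j_2},
\end{equation}
where the factor $M_{L,j_k}=1/L$ is omitted if $j_k=L$. For a distribution $\mu$ of
placements, put $\pi_\mu=\E_{S\sim\mu}\pi(S)$. We prove three things.

\begin{enumerate}
\item \emph{The law at birth.} Up to logarithms, $\pi(S)$ bounds the joint influence
for all bounded weights (Theorem~\ref{thm:upper}). A randomly initialized standard
decoder, deep and wide enough in terms of $k$, attains it (Theorem~\ref{thm:birth}).
\item \emph{It limits training.} With all weights trained from a small readout,
gradient flow stays at chance for time $1/\pi_\mu$, up to logarithms. There are
companion bounds for curricula, for SGD with weight decay, and for optimizers that
see noisy gradients (Theorem~\ref{thm:slow}).
\item \emph{The limit is attained.} An explicit decoder with trained attention learns
parity in time $\Theta(1/\pi_\mu)$ for every $\mu$. It then succeeds on all
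placements, including those it never saw (Theorem~\ref{thm:fast}).
\end{enumerate}

Table~\ref{tab} evaluates the law. The start and the last token are both favored
over the middle by powers of $L$. Training only on the middle is, in order of
magnitude, the slowest possible way to learn the middle.

\begin{table}[h]
\centering
\begin{tabular}{lc}
\toprule
Position of the $k$ facts during training & Order of $1/\pi_\mu$\\
\midrule
Passage at the start & $L$\\
Passage ending at position $j<L$ & $L\,j^{k-1}$\\
Any distribution inside $[xL,L-1]$, for fixed $0<x<1$ (``the middle'') & $L^k$\\
Passage ending on the last token & $L^{k-1}$\\
Passage at a uniformly random position & $L^2$\\
The middle, with a fraction $q\ge L^{1-k}$ of examples at the start & $L/q$\\
\bottomrule
\end{tabular}
\caption{The time scale of learning for fixed $k\ge3$. A passage is a set of $k$
consecutive positions.}\label{tab}
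\end{table}

\begin{framed}
\noindent\textbf{Scope.}\quad
The training lower bounds hold for every fixed analytic architecture with global
softmax attention, and for every task that needs all $k$ facts. The matching upper
bound is for one explicit architecture and for parity. For the standard architecture
we prove a weaker upper bound, with fixed filler and a trained readout, which still
separates the start from the middle. Accuracy means the probability of sampling the
right answer. We report no experiments.
\end{framed}

\section{Literature Review: Position Bias and Training Plateaus}

\paragraph{Single-Token Influence.}
Hahn \cite{hahn} showed that one token has influence $O(1/L)$ under unmasked soft
attention. Barbero et al.\ \cite{barbero}, Wu et al.\ \cite{wu}, Herasimchyk et al.\
\cite{hera} and Chowdhury \cite{chowdhury} explain primacy by sums over causal paths.
Xiang \cite{xiang} proves that a fixed prefix has influence $O((\ln L)^{H-1}/L)$ in a
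nonlinear decoder. The case $k=1$ of Theorem~\ref{thm:upper} is essentially that
bound. Huan and Yuan \cite{huan} follow single-token influence along gradient flow
and propose regularizers to flatten it.

\paragraph{Higher Correlations.}
The closest precursor of \eqref{eq:pi} is due to Duerinckx, Geshkovski and Rossi
\cite{dgr}, who prove a U-shaped retrieval profile for a particle model on the
circle. Their Lemma~3.1 bounds second and third cumulants with the same pattern of
inverse positions, using discrete derivatives in the input. We treat all orders and
general decoders, prove that the bound is attained, and derive training times.

\paragraph{Plateaus and Curricula.}
Zucchet et al.\ \cite{zucchet} find a plateau of length about $L$ for one relevant
token in a toy model. They suggest from experiments that jointly learned attention
layers contribute additively to the exponent. Our two-variable reduction in
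Theorem~\ref{thm:fast} resembles theirs. Our tasks are in the spirit of the
globality degree \cite{globality}. Lower bounds from weak initial correlation, and
comparison with training on random labels, appear in \cite{inal,sandon}. Easier
examples are known to help with parities and compositions \cite{mixed,easy}. Here the
helpful examples have the same length, facts and target as the others, and differ
only in position.

\section{The Calculus of Joint Influence}

\subsection{The Decoder}

A prompt $x=(x_1,\dots,x_L)$ has tokens in a finite vocabulary $\mathcal V$. Position
codes $p_i$ lie in a fixed compact set and may depend on $L$. Given a
finite-dimensional weight vector $w$, set $h^0_i=\Phi_{0,x_i}(w,p_i)$. For layers
$\ell=1,\dots,H$ and heads $a$, set
\begin{equation}\label{eq:net}
o_i^{\ell,a}=
\frac{\sum_{m\le i}e^{s_{\ell,a}(w,h_i^{\ell-1},h_m^{\ell-1})}\,v_{\ell,a}(w,h_m^{\ell-1})}
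{\sum_{m\le i}e^{s_{\ell,a}(w,h_i^{\ell-1},h_m^{\ell-1})}},
\qquad
h_i^\ell=\Phi_\ell\big(w,h_i^{\ell-1},(o_i^{\ell,a})_a\big).
\end{equation}
The maps $\Phi,s,v$ are real-analytic and do not depend on $L$. A state may carry its
position code along. The class thus includes residual connections, RoPE, GELU and
SwiGLU networks, and RMSNorm or LayerNorm with a positive regularizer.

Write $h=h_L^H$. The logit for an answer $y=\pm1$ is $f=u\cdot h$, with an untied
readout $u$, and $\theta=(u,w)$. With $\sigma(t)=1/(1+e^{-t})$, the loss and accuracy
are
\[
\mathcal L(\theta)=-\E\ln\sigma(yf),\qquad \Acc(\theta)=\E\,\sigma(yf).
\]
We assume $L\ge\max(3,2k)$. Constants $C,c>0$ may depend on the architecture, on $k$
and on a weight radius $R\ge1$. They never depend on $L$, the positions or the task.

\subsection{Multi-Hop Tasks}

A \emph{$k$-hop task} is a law of $(S,x,y)$ with $|S|=k$ and the following property.
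Conditionally on $S$, for each $j\in S$, the answer $y$ is a fair sign independent
of $(x_i)_{i\ne j}$. In words, hiding any one fact leaves no information about the
answer. For example, the facts may name $k$ independent uniform permutations of
$\{1,2,3,4\}$, and $y$ may say whether their composite sends $1$ to an even number.
We write $\mu$ for the law of $S$.

In a \emph{parity task}, $\mathcal V$ consists of fact tokens $(r,\pm)$,
$1\le r\le k$, and a nonempty set of filler tokens. A \emph{layout} gives each index
$r$ its own position and puts filler in the remaining positions. The layout may have
any law. Fact $r$ is the token $(r,z_r)$, where the signs $z_r$ are uniform and
independent of each other and of the layout. The answer is $y=z_1\cdots z_k$.

\subsection{The Ces\`aro Path Law}

Take two prompts that agree outside $S$. Choosing one of their two tokens at each
$j\in S$ gives a cube of prompts indexed by $\{0,1\}^S$. Let $\Delta_j$ be the
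difference in coordinate $j$, and let $\Delta_T=\prod_{j\in T}\Delta_j$. The
\emph{joint influence} $\rho(S)$ is the maximum of $|\Delta_Sh|$ over such pairs of
prompts. Put $\Lambda_S=1+\ln(L/\min S)$.

\begin{theorem}[All bounded weights]\label{thm:upper}
For every decoder \eqref{eq:net}, every $|w|\le R$ and every set $S$ of $k$ positions,
\[
\rho(S)\le C\,\Lambda_S^{k(H-1)}\,\pi(S).
\]
If the causal mask is removed from all layers, then
$\rho(S)\le CL^{-|S\setminus\{L\}|}$.
\end{theorem}

A \emph{standard decoder} has a token embedding, $H$ pre-norm blocks and a final
norm. Its norm is RMSNorm, $h\mapsto h/\sqrt{\gamma+|h|^2/d}$ with $\gamma>0$. Each
block has multi-head attention, with any RoPE frequencies or none, followed by a GELU
or SwiGLU network. We append a coordinate $1$ to $h$, so that the readout has a bias.
At birth, gains are one and biases are zero. The embeddings and matrices are drawn
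from a fixed law with a joint density, such as a Gaussian.

\begin{theorem}[Sharpness at birth]\label{thm:birth}
Take a standard decoder with $H\ge k$ whose residual, total value and MLP widths are
at least $k2^{k+1}$. For each $\delta\in(0,1)$ there are $\kappa,c,C$, depending also
on $\delta$ and the initial law, such that for every parity task the following hold
with probability at least $1-\delta$ over the initialization.
\begin{enumerate}
\item[(a)] $|\E[yh]|\ge c\,\pi_\mu/(\ln L)^\kappa$. If $\mu$ is concentrated on one
set $S$, then also $\rho(S)\ge c\,\pi(S)/(\ln L)^\kappa$.
\item[(b)] If the layout is deterministic, gradient flow on the readout alone,
started at $u=0$, has $\Acc\ge1-\delta$ for all $t\ge C(\ln L)^{2\kappa}/\pi(S)^2$.
\end{enumerate}
\end{theorem}

At $u=0$ the gradient of the loss is $-\frac12\E[yh]$ in the readout and zero
elsewhere. Part (a), together with Lemma~\ref{lem:label} below, therefore determines
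its size up to logarithms. The proofs are in Appendices~\ref{app:upper}
and~\ref{app:birth}. Neither linearizes the softmax.

\section{The Architectural Ingredients of the Law}

\subsection{Ingredient 1: Causal Masking (Polynomial Primacy)}

Facts can interact only after they reach a common position. Bringing a fact to
position $i$ costs a factor of order $1/i$. Early facts are therefore combined at
constant cost, and only the result pays $1/L$ to reach the output. Each middle fact
pays $1/L$ separately.

Without the mask, every placement that avoids the last token has joint influence
$O(L^{-k})$. Thus, at the level of powers of $L$, the mask takes nothing from the
middle. Its effect is to strengthen the start.

\subsection{Ingredient 2: Residual Connections (One Free Hop)}

A fact on the last token reaches the output through the residual stream. This removes
one factor $1/L$ from \eqref{eq:pi}, whatever $k$ is. For $k=1$ it is the recency
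atom of \cite{chowdhury}, and it dominates primacy. For $k\ge3$ the order is
reversed, since the start saves $k-1$ factors of $L$.

\subsection{Why RoPE Does Not Change the Exponents}

The constants in Theorems~\ref{thm:upper} and~\ref{thm:birth} are uniform over
position codes in the given compact set. No choice or rescaling of rotary
frequencies, even one that depends on $L$, changes the powers of $L$.

\section{From Initialization to Training}

\subsection{The Plateau}

Define the \emph{signal} of a $k$-hop task by
\[
\eps=\E\big[\Lambda_S^{k(H-1)}\pi(S)\big].
\]
It lies between $\pi_\mu$ and $(1+\ln L)^{k(H-1)}\pi_\mu$. For facts in the middle
it is $\Theta(L^{-k})$. We consider gradient flows
$\dot u=-\nabla_u\mathcal L$, $\dot w=-P\nabla_w\mathcal L$, with any symmetric
$0\preceq P\preceq I$. Ordinary training of all weights is $P=I$.

\begin{theorem}[Training lower bounds]\label{thm:slow}
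Take any decoder \eqref{eq:net}, any $k$-hop task with signal $\eps$, and
$|\theta_0|\le R$.
\begin{enumerate}
\item[(a)] \emph{Gradient flow.} If $|u_0|\le R/\sqrt{\ln L}$, then
$\Acc(\theta_t)\le\frac12+C\eps$ for all $t\le c/(\eps\ln L)$.

\item[(b)] \emph{Curricula.} Let $u_0=0$, and let the task vary piecewise continuously
in time among $k$-hop tasks of signal at most $\eps$. For all $t\le c\,\eps^{-4/5}$,
gradient flow has accuracy at most $\frac12+C\eps$ on every such task.

\item[(c)] \emph{SGD with weight decay.} Let $u_0=0$ and
$\theta_{n+1}=\theta_n-\eta(\hat g_n+\lambda\theta_n)$, where $\hat g_n$ is the mean
loss gradient on a fresh minibatch of any size. Suppose that
$C\sqrt\eps\le\lambda\le1$ and $0<\eta\le c\lambda^4$. With probability at least
$1-(n+1)e^{-c\lambda/\eta}$, the first $n$ iterates all have accuracy at most
$\frac12+C\eps$.

\item[(d)] \emph{Any optimizer with noisy gradients.} In each of $n$ rounds, let a
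learner adaptively choose $|\theta|\le R$ and a $k$-hop task of signal at most
$\eps$. It observes the loss gradient on one fresh example, plus independent
$N(0,\nu^2I)$ noise with fixed $\nu>0$. Replacing all labels by independent coin
flips changes the law of its transcript by at most $C_\nu\eps\sqrt n$ in total
variation.
\end{enumerate}
Without the causal mask, the same statements hold with
$\eps=\E L^{-|S\setminus\{L\}|}$.
\end{theorem}

In (a)--(c) we do not assume that the weights stay bounded during training. That is
the main point of the proof, given in Appendix~\ref{app:slow}.

Theorems~\ref{thm:birth}(b) and~\ref{thm:slow}(a) already separate two positions in
one standard network. Take $k\ge3$ and fixed filler. With high probability, readout
training learns a passage at the start in time $L^2(\ln L)^{O(1)}$. After the passage
is moved to the middle, the time is at least $cL^k/\ln L$, whether or not the other
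weights are trained.

\subsection{Learning the Middle from the Start}

We now show that trained attention can attain the time $1/\pi_\mu$. Let $e_v$ be the
one-hot vector of token $v$. The \emph{binding decoder} has $k$ attention layers that
share one trainable key score $b_v$ per token:
\[
A_{im}=\frac{e^{b_{x_m}}\,\mathbf 1_{m\le i}}{\sum_{m'\le i}e^{b_{x_{m'}}}},\qquad
g_i^0=e_{x_i},\qquad g_i^\ell=(Ag^{\ell-1})_i\otimes e_{x_i}\quad(1\le\ell<k),
\]
\[
h=g_L^{k-1}+(Ag^{k-1})_L .
\]
This has the form \eqref{eq:net}, with $w=b$ and with $e_{x_i}$ carried in the state.
We train all its parameters from $u=0$, $b=0$, where $A=M$. The architecture and the
initialization treat all tokens alike, so the model has to discover which ones are
facts.

\begin{theorem}[Matching upper bound]\label{thm:fast}
Let $k\ge2$, and let $\mu$ be any distribution on sets of $k$ positions. Consider the
parity task with $S\sim\mu$, facts in uniformly random order, and independent uniform
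filler. Train the binding decoder by gradient flow with $P=I$. On every parity
prompt, with any placement and any filler, the probability of the right answer is
\[
\text{at most }\ \tfrac12+C/L\ \text{ for } t\le c/\pi_\mu,
\qquad
\text{at least }\ 1-e^{-c\sqrt{\ln L}}\ \text{ for } t\ge C/\pi_\mu .
\]
\end{theorem}

The proof is in Appendix~\ref{app:fast}. Early examples make the model raise the
scores of fact tokens. Once these exceed the filler scores by $\ln L$, facts receive
a constant share of attention wherever they stand.

\subsection{Consequences for the Proposed Remedies}

\emph{Oversampling and loss weighting.} Weighting the loss by position, with weights
of mean one, is the same as changing $\mu$. The quantity $\pi_\mu$ is linear in
$\mu$, and all middle examples together contribute $O(L^{-k})$ to it. No weighting
of those examples can bring the plateau of Theorem~\ref{thm:slow}(a) below
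$cL^k/\ln L$. Placing one percent of the examples at the start lets the binding
decoder learn every position in time $O(L)$.

\emph{Curricula.} Any schedule confined to the middle needs time at least
$cL^{4k/5}$, by Theorem~\ref{thm:slow}(b).

\emph{Removing the mask.} For uniformly placed passages and $k\ge3$, the binding
decoder learns in time $O(L^2)$. Every unmasked architecture in our class needs
$cL^k/\ln L$ from a small readout. The birth bias thus allows a polynomial speedup on
data with no preferred position.

\section{Conclusion and Future Work}

One Ces\`aro path weight gives the size of multi-token interactions at birth, a lower
bound on training time for general decoders, and the exact order of the learning time
for an explicit one. Attention scores can overcome the position bias, and in this
setting the examples that teach them fastest are at the start of the prompt.

It remains open whether a standard decoder with all weights trained attains the time
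$1/\pi_\mu$, and whether it transfers from the start to the middle. Table~\ref{tab}
gives exponents that experiments could test.

\section*{Limitations}

The constants can grow quickly with $k$, depth, width and weight size, and we claim
no numerical bound at a particular context length. The results concern learning a
task from birth. Pretraining on other data may sharpen attention enough to make the
constants uninformative. Sliding windows, fixed-slope ALiBi and scores rescaled by
$\ln L$ fall outside \eqref{eq:net}. The transfer in Theorem~\ref{thm:fast} uses key
scores shared across layers. Finally, our accuracy bounds concern sampling. Greedy
decoding in exact arithmetic can exploit a vanishingly small margin.

\appendix

\section{Proof of the Path Bound}\label{app:upper}

For one head, write $\psi=e^s\cdot(v,1)$ and
\begin{equation}\label{eq:avg}
(N_i,Z_i)=\frac1i\sum_{m\le i}\psi(w,h_i^{\ell-1},h_m^{\ell-1}),
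\qquad o_i=N_i/Z_i .
\end{equation}

\paragraph{Uniform analyticity.}
Let $|w|\le R$. By induction on the layer, the states and the pairs $(N_i,Z_i)$ lie
in compact convex sets that do not depend on $L$, $i$ or $x$, and on which $Z\ge c$.
Each of the finitely many maps $\Phi$, $\psi$ and $(h,N,Z)\mapsto\Phi(w,h,N/Z)$
extends holomorphically to a convex complex neighborhood of the relevant set, with
bounded derivatives of each fixed order. Averaging does not increase the largest
perturbation. Hence a small complex change $\varrho$ in $w$ changes every
intermediate quantity by at most $C\varrho$. It follows that $h$ is holomorphic and
bounded on a complex neighborhood of the ball $|w|\le R$, uniformly in $L$ and $x$.
The difference bounds below hold on this neighborhood. By Cauchy's estimates they
also hold, for real $w$, for the first two $w$-derivatives.

Fix a cube of prompts. For a function $F$ on it, let $\|F\|_T=\max|\Delta_TF|$.

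\begin{lemma}[Discrete chain rule]\label{lem:chain}
Let $F$ take values in a convex set on which the derivatives of $\phi$ of orders
$1,\dots,k$ have norm at most $K$. For nonempty $T\subseteq S$,
\[
\|\phi\circ F\|_T\le K\sum_{\mathcal P}\prod_{B\in\mathcal P}\|F\|_B,
\]
where $\mathcal P$ runs over the partitions of $T$.
\end{lemma}

\begin{proof}
The multilinear extension $\tilde F$ to $[0,1]^S$ takes values in the same convex
set, and $|\partial_B\tilde F|\le\|F\|_B$. Write
$\Delta_T(\phi\circ F)=\int_{[0,1]^T}\partial_T(\phi\circ\tilde F)$ and apply Fa\`a
di Bruno's formula.
\end{proof}

Put $\pi_i(\emptyset)=1$. For nonempty $T\subseteq S$, put
\[
\pi_i(T)=\mathbf 1_{\max T\le i}\;\frac{\min T}{i}\prod_{m\in T\setminus\{i\}}\frac1m .
\]
Then $\pi_L(T)=\pi(T)$. Write $\Lambda=\Lambda_S$.

\begin{lemma}\label{lem:paths}
For disjoint $B,B'\subseteq S$ and $i\le L$,
\[
\pi_i(B)\pi_i(B')\le\pi_i(B\cup B'),\qquad
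\frac1i\sum_{m\le i}\pi_m(B)\le\Lambda\,\pi_i(B).
\]
\end{lemma}

\begin{proof}
We may assume that the sets are nonempty and contained in $[1,i]$. The first claim is
then $(\min B)(\min B')\le i\min(B\cup B')$. For the second, let $j=\max B$. If $i=j$,
the left side is $\pi_i(B)/i$. If $i>j$, use $\pi_m(B)=\pi_j(B)/m$ for $m>j$. The left
side equals $\pi_i(B)\big(1+\sum_{j<m\le i}1/m\big)$, which is at most
$\Lambda\pi_i(B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We prove, for $\ell\ge1$ and all nonempty $T\subseteq S$, that
\begin{equation}\label{eq:ind}
\|h_i^\ell\|_T\le C\Lambda^{(\ell-1)|T|}\pi_i(T).
\end{equation}
It suffices to prove this bound for the pairs $(N_i,Z_i)$ of layer $\ell$. Indeed,
$h_i^{\ell-1}$ also satisfies it. Lemma~\ref{lem:chain} and the first part of
Lemma~\ref{lem:paths} show that the bound is preserved by the smooth map that
produces $h_i^\ell$.

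\emph{Base case.} We have $\|h_i^0\|_T\le C\mathbf 1_{T=\{i\}}\le C\pi_i(T)$. By
Lemma~\ref{lem:chain},
\[
\|\psi(w,h_i^0,h_m^0)\|_T\le
C\sum_{B\subseteq T}\pi_i(T\setminus B)\,\mathbf 1_{B\subseteq\{m\}} .
\]
The average of $\mathbf 1_{B\subseteq\{m\}}$ over $m\le i$ is at most $\pi_i(B)$.
So $\|(N_i,Z_i)\|_T\le C\pi_i(T)$.

\emph{Inductive step.} Assume \eqref{eq:ind} for $\ell$. Apply Lemma~\ref{lem:chain}
to the pair $(h_i^\ell,h_m^\ell)$, and bound each block by the sum of the two
contributions. Expand the products, and let $B$ be the union of the blocks assigned
to $h_m^\ell$. The first part of Lemma~\ref{lem:paths} gives
\[
\|\psi(w,h_i^\ell,h_m^\ell)\|_T\le
C\Lambda^{(\ell-1)|T|}\sum_{B\subseteq T}\pi_i(T\setminus B)\,\pi_m(B).
\]
Average over $m\le i$ and use both parts of Lemma~\ref{lem:paths}. In layer $\ell+1$
we obtain
$\|(N_i,Z_i)\|_T\le C\Lambda^{(\ell-1)|T|+1}\pi_i(T)\le C\Lambda^{\ell|T|}\pi_i(T)$.
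This proves \eqref{eq:ind}. Now take $\ell=H$, $i=L$ and $T=S$.

Without the mask, the average in \eqref{eq:avg} runs over all $m\le L$. Use
$\pi_i(T)=L^{-|T\setminus\{i\}|}$ instead. The product inequality becomes an
equality, and $\frac1L\sum_m\pi_m(B)\le(k+1)L^{-|B|}\le(k+1)\pi_i(B)$. The same
induction applies with $\Lambda=k+1$.
\end{proof}

\begin{lemma}[Label signal]\label{lem:label}
In a $k$-hop task, every function $F$ of the prompt satisfies
$|\E[yF\mid S]|\le\max|\Delta_SF|$, with the maximum over all cubes. Consequently,
for $|\theta|\le R$,
\[
|\E[yh]|+|\E[y\nabla_wh]|+|\Acc(\theta)-\tfrac12|\le C\eps .
\]
The bound on $\E[yh]$ also holds for complex $w$ in the neighborhood above.
\end{lemma}

\begin{proof}
Form the cube between $x$ and the prompt obtained by writing one fixed token at all
positions of $S$. Then $\Delta_SF$ is $F(x)$ plus signed terms, each of which ignores
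some $x_j$ with $j\in S$. Given $S$, these terms are uncorrelated with $y$. So
$\E[yF\mid S]=\E[y\Delta_SF\mid S]$. Apply this with \eqref{eq:ind} to $h$ and
$\nabla_wh$. For the accuracy, use $\sigma(yf)=\frac12+\frac y2\tanh(f/2)$ and
Lemmas~\ref{lem:chain} and~\ref{lem:paths}.
\end{proof}

\section{Proof of Sharpness at Birth}\label{app:birth}

We find one choice of weights at which all interactions have the predicted size, and
then pass to random weights. The second step uses a theorem of Vessella
\cite{vessella}; see also \cite{aewz}. We state it for holomorphic bounds, which
imply the derivative bounds assumed there.

\medskip\noindent\textbf{Propagation of smallness.}
\emph{Let $B_R\subset\R^n$ be the ball of radius $R$, and let $\varrho,v>0$. There are
$C$ and $\vartheta\in(0,1)$, depending only on $n,R,\varrho,v$, with the following
property. Let $G$ be real on $B_{4R}$, and holomorphic with $|G|\le K$ on its complex
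$\varrho$-neighborhood. If $E\subset B_R$ has measure at least $v$, then
$\sup_{B_R}|G|\le CK^{1-\vartheta}(\sup_E|G|)^\vartheta$.}
\medskip

Here $w$ comprises the embeddings and matrices. For nonempty
$T\subseteq[k]=\{1,\dots,k\}$, let $S_T$ be the set of positions of the facts in $T$.
Put
\[
z^T=\prod_{r\in T}z_r,\qquad \pi_T=\E\,\pi(S_T),\qquad \hat h_T=\E[z^Th].
\]
Let $W(w)$ be the matrix with columns $\hat h_T/\pi_T$. The triple $(S_T,x,z^T)$ is a
$|T|$-hop task. By Lemma~\ref{lem:label}, $W$ is holomorphic and
$\|W\|\le C(\ln L)^{kH}$ on a fixed complex neighborhood of any fixed ball.

\paragraph{Step 1: explicit weights.}
Reserve two residual coordinates $X_T,Y_T$ for each nonempty $T$. Embed $(r,\pm)$ as
$\pm\tau_r$ in coordinate $X_{\{r\}}$, and embed filler as $0$. Set all query and key
matrices to zero, so that attention equals $M$.

We compute Taylor series in $\tau$ modulo the ideal $(\tau_1^2,\dots,\tau_k^2)$. We
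maintain the invariant that $X_T$ and $Y_T$ are nonnegative multiples of $z^T\tau^T$
and that all other residual coordinates vanish. Every coordinate then has square
zero, so RMSNorm acts as multiplication by $\gamma^{-1/2}$. Inside the blocks we
absorb this factor into the matrices.

Suppose $a^2=b^2=0$. Then $\mathrm{SiLU}(a)\,b=ab/2$. For the GELU $\phi$ we have
$\phi(a+b)-\phi(a)-\phi(b)=\phi''(0)ab$, with $\phi''(0)\ne0$. So at most three hidden
units compute one product. The stated widths let every block perform first
\[
Y_T\leftarrow Y_T+MX_T\quad\text{(attention)},
\]
and then
\[
X_T\leftarrow X_T+\sum_{r\in T}X_{\{r\}}Y_{T\setminus\{r\}}
\quad\text{for }|T|\ge2\quad\text{(MLP)}.
\]
Both updates preserve the invariant.

Let $S_T=\{i_1<\dots<i_n\}$. By induction on $n$, after $n-1$ blocks the coefficient
of $X_T$ at position $i_n$ is at least $1/(i_2\cdots i_n)$. One more block adds at
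least $1/L$ times this to $Y_T$ at position $L$. Coefficients never decrease, and
$H\ge k$. Hence the final coefficient of $X_T+Y_T$ at position $L$ is at least
$\pi(S_T)$, whether or not $i_n=L$.

\paragraph{Step 2: a determinant.}
Let $Q$ be the fixed linear map $h\mapsto(X_T+Y_T)_T$, and let $G(w)=\det QW(w)$.
Let $w(t)$ be the weights of Step~1 with every $\tau_r=t$. Choose $R$ so that $B_R$
contains $w(t)$ for $0\le t\le1$ and has probability at least $1-\delta/2$ under the
initial law. On a fixed complex neighborhood of $B_{4R}$ we have $|G|\le K$, where
$K=C(\ln L)^{kH2^k}\ge1$.

In Step~1, $h$ depends on $z$ and $\tau$ only through the products $z_r\tau_r$.
Averaging against $z^T$ keeps the monomials that are odd in exactly the variables of
$T$. The lowest of these is $\tau^T$. Thus column $T$ of $QW(w(t))$ is
$d_Tt^{|T|}$ times the $T$-th unit vector, plus higher powers of $t$, where
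$d_T\ge\gamma^{-1/2}$. So $G(w(t))$ vanishes to order $m=k2^{k-1}$ and has leading
coefficient at least $c$. Cauchy's estimates give
$|G(w(t))|\ge ct^m-CKt^{m+1}$ for $0\le t\le c$. Taking $t=c'/K$ with $c'$ small,
\[
\sup_{B_R}|G|\ge cK^{-m}.
\]

\paragraph{Step 3: random weights.}
The initial law has a density. So there is $v>0$ such that sets of measure less than
$v$ have probability at most $\delta/2$. If $\{w\in B_R:|G(w)|\le\xi\}$ has measure at
least $v$, propagation of smallness gives
$cK^{-m}\le CK^{1-\vartheta}\xi^\vartheta$. Therefore $|G(w)|\ge c(\ln L)^{-C}$ and
$|w|\le R$ with probability at least $1-\delta$. All singular values of $QW$ are at
most $C(\ln L)^{kH}$. So on this event the least singular value of $W$ is at least
$c(\ln L)^{-\kappa}$, for some $\kappa$.

The column $T=[k]$ gives the first bound in (a), and Lemma~\ref{lem:label} gives the
second.

For (b), the layout is fixed, so $h=\E h+\sum_T\hat h_Tz^T$. By the singular value
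bound, there is $u_*$ with $u_*\cdot\hat h_T=\mathbf 1_{T=[k]}$ and
$|u_*|\le C(\ln L)^\kappa/\pi(S)$. Adjusting its bias makes $u_*\cdot\E h=0$ and
changes only the constant. Then $u_*\cdot h=y$. The loss is convex in $u$, so gradient
flow from $0$ satisfies, for every $a>0$,
\[
\mathcal L(u_t)\le\mathcal L(au_*)+\frac{a^2|u_*|^2}{2t}
\le e^{-a}+\frac{a^2|u_*|^2}{2t}.
\]
Take $a=\ln(2/\delta)$ and use $\Acc\ge1-\mathcal L$. \qed

\section{Proof of the Training Lower Bounds}\label{app:slow}

By Lemma~\ref{lem:label}, in (a)--(c) it suffices to keep $\theta$ in a ball whose
radius does not depend on $L$ or the task. We may assume $\eps\le1$. Put
\[
D=\mathcal L-\ln2=\E\ln\cosh(f/2)-\tfrac12\,u\cdot\E[yh].
\]
This is convex in $u$ and vanishes at $u=0$. Together with Lemma~\ref{lem:label},
this gives on any fixed ball
\begin{equation}\label{eq:basic}
u\cdot\nabla_uD\ge D\ge c\,\E f^2-C\eps|u|,
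\qquad
|\nabla_wD|\le C|u|\big((\E f^2)^{1/2}+\eps\big).
\end{equation}

\paragraph{(a) Gradient flow.}
Since $P^2\preceq P$, we have $\dot D\le-|\dot\theta|^2$. With
$u\cdot\nabla_uD\ge D$, this gives
\[
\frac{d}{dt}\Big[(1+t)D+\tfrac12|u|^2\Big]\le-(1+t)|\dot\theta|^2 .
\]
Also $D(\theta_0)\le C_R(|u_0|^2+\eps)$. Suppose that the path stays in the ball of
radius $R'\ge R$ up to time $t$. Integrate, use $D(\theta_t)\ge-C_{R'}\eps$, and apply
Cauchy--Schwarz with the weight $1+t$:
\[
|\theta_t-\theta_0|^2\le\ln(1+t)\,\big(C_R|u_0|^2+C_{R'}(1+t)\eps\big).
\]
Let $t\le c/(\eps\ln L)$ with $c\le1$. As $\eps\ge L^{-k}$, we have
$\ln(1+t)\le\min\{t,(k+1)\ln L\}$. Hence
\[
|\theta_t-\theta_0|^2\le(k+1)C_RR^2+(k+2)\,c\,C_{R'} .
\]
First choose $R'=R+\sqrt{(k+1)C_RR^2}+2$. Then choose $c$ so that the last term is at
most $1$. The path cannot reach radius $R'$ in the stated time.

\paragraph{(b) Curricula.}
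Work up to the first exit from the ball of radius $R+1$. By \eqref{eq:basic},
\[
\frac d{dt}\tfrac12|u|^2\le-c\,\E f^2+C\eps|u|,
\]
where the expectation refers to the current task. So $|u_t|\le C\eps t$ and
$\int_0^t\E f^2\le C\eps^2t^2$. The bound on $\nabla_wD$ and Cauchy--Schwarz now give
$|w_t-w_0|\le C\eps^2(t^{5/2}+t^2)$. For $t\le c\eps^{-4/5}$ the total displacement
is less than $1$.

\paragraph{(c) SGD with weight decay.}
We use an exponential drift argument, as in \cite{hajek}. Let
$V=D+\frac\lambda2|\theta|^2$, and take constants on the ball of radius $4R$.

Suppose that $|\nabla V|\le c_0\lambda^2$ at a point of this ball. By
\eqref{eq:basic}, $\lambda|u|\le c_0\lambda^2+C\eps$. The hypothesis on $\lambda$ lets
us assume $C\eps\le c_0\lambda^2$, so $|u|\le2c_0\lambda$. Next,
$\lambda|w|\le c_0\lambda^2+C|u|$, so $|w|\le Cc_0$. Since $D\le C|u|$, a small enough
$c_0$ gives
\begin{equation}\label{eq:crit}
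|\nabla V|\le c_0\lambda^2\quad\Longrightarrow\quad V\le\lambda/2 .
\end{equation}

Let $\tau$ be the first step with $|\theta_\tau|>3R$. Until then each step has length
at most $C\eta\le R$. For $n<\tau$, Taylor's theorem gives
\[
V(\theta_{n+1})-V(\theta_n)\le-\eta|\nabla V(\theta_n)|^2+\eta\xi_n+C\eta^2,
\]
where $\xi_n$ is conditionally centered and $|\xi_n|\le C|\nabla V(\theta_n)|$. Put
$\alpha=c_1/\eta$ with $c_1$ small. By Hoeffding's lemma,
\[
\E\big[e^{\alpha(V(\theta_{n+1})-V(\theta_n))}\mid\theta_n\big]
\le\exp\big(-\tfrac{c_1}2|\nabla V(\theta_n)|^2+Cc_1\eta\big).
\]
If $|\nabla V(\theta_n)|>c_0\lambda^2$, this is at most $1$, because
$\eta\le c\lambda^4$. Otherwise \eqref{eq:crit} gives
$V(\theta_{n+1})\le\lambda/2+C\eta\le\lambda$. Since $V(\theta_0)\le\lambda R^2/2$,
induction yields
\[
\E\, e^{\alpha V(\theta_{n\wedge\tau})}\le(n+1)e^{\alpha\lambda R^2}.
\]
On the other hand, $V(\theta_\tau)\ge\frac92\lambda R^2-C\eps\ge4\lambda R^2$. By
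Markov's inequality, $\Pr(\tau\le n)\le(n+1)e^{-3c_1\lambda/\eta}$.

\paragraph{(d) Noisy gradients.}
Condition on the past. Let $G_\pm(x)$ be the loss gradient for the label $\pm1$. It
is a smooth function of $(h,\nabla_wh)$ and is uniformly bounded. Let $\varphi$ be the
noise density. Let $q_1$ and $q_0$ be the densities of the observation under true
labels and under coin flips. Then
\[
q_1(\zeta)-q_0(\zeta)
=\tfrac12\,\E\big[y\big(\varphi(\zeta-G_+)-\varphi(\zeta-G_-)\big)\big].
\]
On bounded sets, the first $k$ derivatives of $g\mapsto\varphi(\zeta-g)$ are at most
$Ce^{C|\zeta|}\varphi(\zeta)$. So \eqref{eq:ind} and
Lemmas~\ref{lem:chain}--\ref{lem:label} give
$|q_1-q_0|\le C\eps e^{C|\zeta|}\varphi$. Also $q_0\ge ce^{-C|\zeta|}\varphi$. Hence
\[
\mathrm{KL}(q_1\|q_0)\le\int(q_1-q_0)^2/q_0\le C_\nu\eps^2 .
\]
The chain rule for relative entropy and Pinsker's inequality finish the proof.

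The mask entered only through the bounds of Appendix~\ref{app:upper}, so the unmasked
statements follow in the same way. \qed

\section{Proof of the Matching Upper Bound}\label{app:fast}

\paragraph{Reduction to two variables.}
Consider the permutations $\omega$ of $\mathcal V$ generated by flipping the sign of
one fact, permuting the fact indices, and permuting the filler tokens. Let
$\chi(\omega)=\pm1$ be the product of the sign changes. The data law is invariant
under $(x,y)\mapsto(\omega x,\chi(\omega)y)$. So the loss is invariant under the
orthogonal maps $(u,b)\mapsto(\chi(\omega)\,\omega u,\omega b)$. These fix the initial
point, and therefore the whole trajectory.

It follows that $b$ is constant on the facts and constant on the filler. The sum of
its entries stays zero, because softmax is invariant under shifts. Thus
$b=\beta b_*$ for a fixed vector $b_*$, where $\beta$ is the fact score minus the
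filler score.

Expand $u$ in tensor products of the basis formed by $d_r=e_{(r,+)}-e_{(r,-)}$, the
sums $e_{(r,+)}+e_{(r,-)}$, and the filler vectors. A product of $k$ basis vectors
that is odd under each of the $k$ flips contains each $d_r$ exactly once. By symmetry
in the indices, $u=au_*$, where $u_*$ is the sum of
$d_{r_1}\otimes\dots\otimes d_{r_k}$ over all orderings of $[k]$.

The vector $h$ is a weighted sum of tensors
$e_{x_{i_1}}\otimes\dots\otimes e_{x_{i_k}}$ with $i_1\le\dots\le i_k$. Such a tensor
has inner product $y$ with $u_*$ if $(i_1,\dots,i_k)=(j_1,\dots,j_k)$, and $0$
otherwise. So on every parity prompt, $yf=a\,m_S(\beta)$, where
\[
m_S(\beta)=(\mathbf 1_{j_k=L}+\alpha_L)\prod_{r=2}^k\alpha_{j_r},
\qquad
\alpha_i=\frac1{n_i+(i-n_i)e^{-\beta}},
\qquad n_i=|S\cap[1,i]|.
\]
Gradient flow becomes
\begin{equation}\label{eq:ode}
\dot a=|u_*|^{-2}\,\E\big[m_S\,\sigma(-am_S)\big],
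\qquad
\dot\beta=|b_*|^{-2}\,a\,\E\big[m_S'\,\sigma(-am_S)\big],
\end{equation}
with $a(0)=\beta(0)=0$.

\paragraph{Bounds on the margin.}
We have $\pi(S)\le m_S(0)\le2\pi(S)$ and $m_S\le2$. Also
$\alpha_i'/\alpha_i=1-n_i\alpha_i\in[0,1]$, so $0\le m_S'\le km_S$. Hence $a$ and
$\beta$ never decrease, and \eqref{eq:ode} gives $\beta\le Ca^2$.

Since $k\ge2$, the product $m_S$ always has $\alpha_L$ as a factor. If
$0\le\beta\le\ln L$, then $(L-k)e^{-\beta}\ge\frac12$, so
$\alpha_L'/\alpha_L\ge1/(2k+1)$. In this range $m_S'\ge m_S/(2k+1)$, and
\eqref{eq:ode} gives $\beta\ge ca^2$.

\paragraph{The plateau.}
While $a\le1$ we have $\beta\le C$, so $m_S\le C\pi(S)$ and $\dot a\le C\pi_\mu$. Thus
$a\le1$ for $t\le c/\pi_\mu$. During this time every margin is at most
$C\pi(S)\le C/L$. This proves the first claim.

\paragraph{The escape.}
While $\beta\le\ln L$, we have $m_S\ge\pi(S)e^{\beta/(2k+1)}\ge\pi(S)e^{ca^2}$ and
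$\sigma(-am_S)\ge\frac12e^{-2a}$. So $\dot a\ge c\,\pi_\mu e^{ca^2-2a}$. The time spent
in this range is therefore at most
\[
\frac C{\pi_\mu}\int_0^\infty e^{2a-ca^2}\,da\le\frac{C'}{\pi_\mu}.
\]
Afterwards $\beta\ge\ln L$. Then $a\ge c\sqrt{\ln L}$, and $\alpha_i\ge1/(k+1)$ for
every placement, whether or not it lies in the support of $\mu$. Every parity prompt
has $yf\ge c\sqrt{\ln L}$, and its error probability is at most $e^{-yf}$. \qed

\end{document}
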